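\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\FN}{\mathbb{F}_N}
\newcommand{\MN}{\mathbb{M}_N}
\newcommand{\one}{\mathbf{1}}

\title[Learning Long-Run Preferences]{Learning Long-Run Preferences \\ from a Short Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

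\begin{document}

\begin{abstract}
When past choices reinforce future ones, a user may become locked into one of several long-run habits. We ask how well the probability of such an outcome can be learned from $N$ users, each observed for a bounded number of choices. We work in the monotone preference model of \cite{SBMR}. The preference function is $C^2$ with positive derivative and values in $(0,1)$, and the choice intensities are i.i.d.\ with an unknown positive Lipschitz density on $[0,1]$. The answer depends on the slope $a>1$ of the preference function at the tipping point, and it has a phase transition at $a=5/4$. The local minimax rate is $N^{-1/2}$ for $a>5/4$, $(\log N/N)^{1/2}$ for $a=5/4$, and $N^{-(2a-1)/3}$ for $a<5/4$. Running the model forward with the monotone maximum likelihood estimator attains all three rates. This estimator is asymptotically efficient above the threshold and asymptotically normal at it. Below the threshold, its limit is a functional of a diffusion whose drift is the slope of the convex minorant of Brownian motion plus a parabola. We also obtain a confidence interval with exact asymptotic coverage that does not require knowledge of $a$.
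\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

A new customer of a food delivery service tries two restaurants, and a new subscriber of a streaming platform samples two genres. If every choice makes its own repetition more likely, then a few early accidents can decide what such a user will favor for years. The provider would like to know what fraction of its users will end up on each side. It has to answer this long before the outcome is visible, from the first few choices of each user.

The same question is central to other reinforced systems. An ant colony offered two identical branches eventually favors one of them \cite{Den}, and a market with increasing returns locks into one of two technologies \cite{Arthur}. The mathematical explanation comes from generalized urns. If the next choice is made with probability $h(r)$, where $r$ is the current share, then the share converges to a fixed point of $h$ \cite{HLS}, and it avoids the unstable fixed points \cite{Pem}. An unstable fixed point is therefore a \emph{tipping point}, which separates the possible futures. We call the probability of ending above it the \emph{lock-in probability}. In general it has no closed form.

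Statistical work on these models has concentrated on the one-step rule $h$. Le Goff and Soulier \cite{LGS} estimated it in a parametric family. Sadhukhan, Banerjee, Maulik and Roy \cite{SBMR}, motivated by the generalized elephant random walk of \cite{gerw}, let $h$ be an unknown monotone function and attached an intensity to every choice. From $N$ histories of bounded length, they obtained the $N^{1/3}$-rate limit law of the maximum likelihood estimator at a point, together with likelihood ratio confidence sets. These results concern the next choice of a user. They do not say how well a fitted model predicts the long run, where the estimation error acts at infinitely many steps and is amplified by the instability.

In this article we answer that question for a smooth, strictly increasing $h$ with a tipping point of slope $a>1$, and for i.i.d.\ intensities with a positive Lipschitz density. The intensities are what make the problem solvable. With equal intensities, bounded histories reveal only finitely many values of $h$. With continuous intensities, three choices per user identify all of $h$. We show that the local minimax rate for the lock-in probability is
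\begin{equation}\label{eq:rate}
\rho_N=\begin{cases} N^{-1/2}, & a>5/4,\\ (\log N/N)^{1/2}, & a=5/4,\\ N^{-(2a-1)/3}, & 1<a<5/4.\end{cases}
\end{equation}
So this feature of the infinite future is always learned faster than the rate $N^{-1/3}$ for a single value of $h$, and it is learned at the parametric rate exactly when $a>5/4$. The estimator of \cite{SBMR}, plugged in without smoothing or bias correction, attains \eqref{eq:rate}. We find its limit law in each regime, and we give one confidence interval that is valid in all three.

The threshold can be explained as follows. At time $t$, a user is still undecided if the share is within about $t^{-1/2}$ of the tipping point, which has probability of order $t^{1/2-a}$. One choice of such a user changes the chance of lock-in by about $t^{-1/2}$. Summing over $t$ suggests that, for $a<3/2$, the sensitivity of the lock-in probability to $h$ at distance $x$ from the tipping point is of order $|x|^{2a-3}$. This is square integrable precisely when $a>5/4$. Below the threshold the problem also ceases to be linear, because the fitted step function changes the dynamics near the tipping point at leading order.

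Section~\ref{sec2} describes the model and the estimator and discusses related methods. The theorems are stated in Section~\ref{sec3}, and Section~\ref{sec4} comments on their scope. All proofs are collected in Section~\ref{sec5}.

\section{Estimation of Lock-in Probabilities \\ under Monotonicity Constraint}\label{sec2}

\subsection{Setup and The Model}

A user chooses repeatedly between two options $c_1$ and $c_0$. Let $U_t$ be the indicator that the $t$-th choice is $c_1$, and let $W_t\in[0,1]$ be its intensity. Put
\[
A_t=\sum_{i=1}^tU_iW_i,\qquad B_t=\sum_{i=1}^t(1-U_i)W_i,\qquad S_t=A_t+B_t,\qquad R_t=A_t/S_t .
\]
Let $\cG_t$ be the history up to time $t$. Given $\cG_t$, the variables $U_{t+1}$ and $W_{t+1}$ are independent, $W_{t+1}$ has density $\nu$, and
\[
\Prob(U_{t+1}=1\mid\cG_t)=h(R_t),\quad t\ge1,\qquad \Prob(U_1=1)=q .
\]
This is the model of \cite{SBMR} with i.i.d.\ intensities. Its parameter is $\pi=(q,h,\nu)$, and all three components are unknown. The process $Z_t=(A_t,B_t)$ is a Markov chain on the quadrant started at the origin, where we read $h(R_0)$ as $q$. We observe $N$ independent users, the $j$-th through $(U_t^{(j)},W_t^{(j)})$, $1\le t\le T_j+1$. The $T_j$ are i.i.d.\ copies of a positive integer valued variable $T$.

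To specify the tipping point of interest, fix an interval $[b_-,b_+]\subset(0,1)$ that contains it and no other fixed point. The long-run outcome of a user and the lock-in probability are
\[
Y=\begin{cases}1,& R_t>b_+\text{ for all large }t,\\ 0,& R_t<b_-\text{ for all large }t,\\ 1/2,&\text{otherwise},\end{cases}
\qquad\qquad \theta(\pi)=\E_\pi Y .
\]
Under our assumptions the value $1/2$ has probability zero (Lemma~\ref{lem:decide}). Thus $\theta=\theta(\pi)$ is the probability that the share eventually stays above the tipping point, and it does not depend on $b_\pm$. The third case is needed for fitted models, since a step function can have spurious stable fixed points near the tipping point.

\subsection{Estimation Methods}

Smooth functionals of a monotone maximum likelihood estimator can be $\sqrt N$-consistent and efficient, although the estimator itself converges at rate $N^{1/3}$ \cite{GW,HW}. This is related to the closeness of a cumulative sum diagram to its convex minorant \cite{KW}. An inverse square root singularity produces a logarithmic loss in Wicksell's problem \cite{GJ}, as it does here at $a=5/4$. Long-run values of Markov decision processes can be estimated efficiently from observed transitions under an overlap condition \cite{KU,TBK}. The closest result in spirit is that of Mehrabi and Wager \cite{MW}, who obtained slower rates when an occupation density ratio is not square integrable. Those works use discounting or mixing, and they assume bounds on the density ratio. Our chain is transient and the outcome is undiscounted, so the singularity has to be derived from the dynamics.

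Let $\hat h_N$ be the estimator of \cite{SBMR}. It is the isotonic regression of $U^{(j)}_{t+1}$ on $R^{(j)}_t$, pooled over $1\le t\le T_j$ and $1\le j\le N$, and extended to a right-continuous step function. Let $\hat q_N$ be the mean of the $U_1^{(j)}$. Let $\hat\nu_N$ be the histogram of all observed intensities, with $\lceil N^{1/3}\rceil$ equal bins. Our estimator is
\[
\hat\theta_N=\theta(\hat\pi_N),\qquad \hat\pi_N=(\hat q_N,\hat h_N,\hat\nu_N),
\]
the lock-in probability of the fitted process.

For a confidence interval we use the convex hull method of \cite{HulC}, which was applied to pointwise isotonic regression in \cite{MSK}. Fix $J\ge2$ and form $J$ disjoint groups of $\lfloor N/J\rfloor$ users. Compute the estimator in each group, and let $\mathcal I_N$ be the interval between the smallest and the largest of the $J$ values.

\section{Theoretical Results}\label{sec3}

We use the following assumptions.

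\begin{assumption}\label{a1}
The variable $T$ is bounded and independent of $(U_t,W_t)_{t\ge1}$, and $\Prob(T\ge2)>0$.
\end{assumption}
\begin{assumption}\label{a2}
The density $\nu$ is Lipschitz and strictly positive on $[0,1]$.
\end{assumption}
\begin{assumption}\label{a3}
We have $0<q<1$ and $h\in C^2[0,1]$, with $0<h<1$ and $h'>0$ on $[0,1]$.
\end{assumption}
\begin{assumption}\label{a4}
The function $h$ has exactly one fixed point $r_*$ in $[b_-,b_+]$. It lies in $(b_-,b_+)$, and $a:=h'(r_*)>1$.
\end{assumption}

Nothing is assumed about the other fixed points. As an example, take uniform intensities, three choices per user, and $h(r)=1/(1+e^{-b(2r-1)})$. Then $r_*=1/2$ and $a=b/2$. A tipping point appears when $b>2$, and the statistical threshold is at $b=5/2$.

We begin with the rate. Fix $0<\epsilon_0<\min\{a-1,\min h'\}$ and let
\[
\cH_N=\big\{\tilde h\in C^1[0,1]:\ \|\tilde h-h\|_\infty\le N^{-1/3},\ \|\tilde h'-h'\|_\infty\le\epsilon_0\big\}.
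\]
Write $\Prob_{\tilde h}$ and $\theta(\tilde h)$ for the law and the lock-in probability under $(q,\tilde h,\nu)$.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{a1}--\ref{a4} hold, and let $\rho_N$ be as in \eqref{eq:rate}. Then
\[
\lim_{M\to\infty}\limsup_{N\to\infty}\sup_{\tilde h\in\cH_N}\Prob_{\tilde h}\big(|\hat\theta_N-\theta(\tilde h)|>M\rho_N\big)=0 .
\]
Conversely, there is $c>0$ such that
\[
\liminf_{N\to\infty}\ \inf_{\check\theta_N}\ \sup_{\tilde h\in\cH_N}\Prob_{\tilde h}\big(|\check\theta_N-\theta(\tilde h)|>c\rho_N\big)>0,
\]
where the infimum is over all estimators, including those that use $q$ and $\nu$.
\end{theorem}

To describe the limit laws, let $V(z)=\E_zY$ be the lock-in probability from the state $z=(A,B)$. With $R=A/(A+B)$, define
\begin{align*}
\Delta(z)&=\int_0^1\{V(A+w,B)-V(A,B+w)\}\,\nu(w)\,dw,\\
\Gamma(z,w)&=h(R)V(A+w,B)+(1-h(R))V(A,B+w)-V(z).
\end{align*}
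These are the effects of one choice and of one intensity on the final outcome. The design measure $\cF$ and the sensitivity measures $m_t$ on $[0,1]$ are
\[
\cF(I)=\E\sum_{t=1}^T\one\{R_t\in I\},\qquad m_t(I)=\E\big[\Delta(Z_t)\one\{R_t\in I\}\big].
\]
We shall see that $\psi_t=dm_t/d\cF$ exists. For $1\le\ell\le\infty$ put
\[
\Psi_\ell=\sum_{1\le t<\ell}\psi_t,\qquad \gamma_\ell(w)=\sum_{0\le t<\ell}\E\,\Gamma(Z_t,w).
\]

\begin{theorem}\label{thm:clt}
Let Assumptions~\ref{a1}--\ref{a4} hold.
\begin{enumerate}
\item[(a)] If $a>5/4$, then $\sqrt N(\hat\theta_N-\theta)\stackrel{d}{\to}\mathcal N(0,\tau^2)$, where
\[
\tau^2=\Delta(0)^2q(1-q)+\int\Psi_\infty^2\,h(1-h)\,d\cF+\frac1{1+\E T}\int\gamma_\infty^2\,\nu\in(0,\infty).
\]
Moreover, $\hat\theta_N$ is regular and asymptotically efficient in the model defined by these assumptions.
\item[(b)] If $a=5/4$, then $\sqrt N(\hat\theta_N-\theta)/\tau_N\stackrel{d}{\to}\mathcal N(0,1)$, where $\tau_N^2=\int\Psi_{\lfloor N^{2/3}\rfloor}^2h(1-h)\,d\cF$ is of exact order $\log N$.
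\item[(c)] If $a\le5/4$, then no estimator of $\theta$ is regular at rate $\sqrt N$, even if only infinitely differentiable perturbations of $h$ are considered.
\end{enumerate}
\end{theorem}

Below the threshold, the limit involves two layers of randomness. The first comes from the data. Let $f$ be the density of $\cF$ on $(0,1)$, and let $\mathbb B$ be a two-sided standard Brownian motion. Let $g$ be the right derivative of the greatest convex minorant of
\[
\xi\mapsto\alpha\mathbb B(\xi)+\frac a2\,\xi^2,\qquad \alpha^2=\frac{r_*(1-r_*)}{f(r_*)} .
\]
This step function is the local limit of $\hat h_N$ at $r_*$; see \cite{BW,SBMR}. The second layer is a user who follows $g$ in continuous time. Let $\mu_i=\E W_1^i$ and $\sigma^2=r_*(1-r_*)\mu_2/\mu_1$. Given $g$, and for $s>0$, consider
\begin{equation}\label{eq:sde}
dX_t=g(X_t/t)\,dt+\sigma\,d\mathbb W_t,\quad t\ge s,\qquad X_s=u,
\end{equation}
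where $\mathbb W$ is an independent Brownian motion. Give a path the value $1$ if $X_t/t\to\infty$, the value $0$ if $X_t/t\to-\infty$, and the value $1/2$ otherwise. Let $v_g(s,u)$ be the expected value given $g$, and set
\[
\Lambda_s(g)=s^{-a}\int_{\mathbb R}\big(v_g(s,u)-\one\{u>0\}\big)\,du .
\]

\begin{theorem}\label{thm:limit}
Let Assumptions~\ref{a1}--\ref{a4} hold with $a<5/4$. As $s\downarrow0$, $\Lambda_s(g)$ converges in probability to a random variable $\Lambda$, and
\[
N^{(2a-1)/3}(\hat\theta_N-\theta)\stackrel{d}{\to}c_*\Lambda,
\]
where $c_*=\lim_{t\to\infty}(\mu_1t)^{a-1/2}\,\Prob\big(\sqrt{S_t}\,|R_t-r_*|\le1/2\big)\in(0,\infty)$. The law of $\Lambda$ is symmetric about zero and has no atoms.
\end{theorem}

A Wald-type interval would require the regime and several nuisance quantities to be estimated. The symmetry and continuity of the three limit laws make this unnecessary.

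\begin{theorem}\label{thm:ci}
Under Assumptions~\ref{a1}--\ref{a4}, $\Prob(\theta\in\mathcal I_N)\to1-2^{1-J}$, and the length of $\mathcal I_N$ is $O_p(\rho_N)$.
\end{theorem}

For instance, six groups give asymptotic coverage $31/32$ for every $a>1$.

\section{Conclusion}\label{sec4}

Short histories with continuous intensities determine the lock-in probability, and the monotone maximum likelihood estimator recovers it at the best local rate. The hard tipping points are the weakly unstable ones, near which users remain undecided for a long time. Our results are asymptotic, and the coverage statement is for a fixed parameter. Like any extrapolation from this model, they require that the users share one preference function and that it does not change over time. Tipping points with $a=1$, intensities that depend on the chosen option, and more than two options are not treated here.

\section{Proofs of the Theoretical Results}\label{sec5}

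Assumptions~\ref{a1}--\ref{a4} are in force throughout. For a state $z=(A,B)$, write
\[
S=A+B,\qquad x=R-r_*,\qquad D=Sx,\qquad y=\sqrt S\,x,\qquad \omega_k(z)=(1+y^2)^{-k},
\]
with $x=0$ at the origin. A subscript $t$ means evaluation at $Z_t$. Put $\lambda=a-1/2>1/2$ and $\phi(y)=\exp(-\lambda y^2/\sigma^2)$, and let $\Phi$ be the distribution function with density proportional to $\phi$. The operator $\mathcal LF=\frac12\sigma^2F''+\lambda yF'$ satisfies
\begin{equation}\label{eq:eigen}
\mathcal L\Phi=0,\qquad \mathcal L\phi^{(j)}=-\lambda(j+1)\phi^{(j)},\quad j\ge0 .
\end{equation}

Let $\eta=1/10$. For $\delta>0$, which will usually be $N^{-1/3}$, put
\[
n=\lfloor\delta^{-2}\rfloor,\qquad \kappa(r)=\delta\big(1+|r-r_*|/\delta\big)^\eta,\qquad \kappa_t=\delta(\delta\sqrt t)^{-\eta}.
\]
Then
\begin{equation}\label{eq:kappa}
\kappa(r)\le2\kappa_t\big(1+\sqrt t\,|r-r_*|\big)^\eta,\qquad 1\le t\le4\delta^{-2}.
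\end{equation}
Let $\cM(K,\delta)$ be the convex set of parameters $\tilde\pi=(\tilde q,\tilde h,\tilde\nu)$ with $\tilde h$ measurable and
\[
|\tilde q-q|\le K\delta,\qquad|\tilde h-h|\le K\kappa,\qquad\|\tilde\nu-\nu\|_2\le K\delta,\qquad\nu/2\le\tilde\nu\le2\nu .
\]
A tilde marks quantities computed under such a parameter. We always take $\delta$ small in terms of $K$, so that $\tilde q$ and $\tilde h$ are bounded away from $0$ and $1$. The constants $c$, $C$ and those in $\lesssim$ may depend on $\pi$, $b_\pm$, the law of $T$, $K$ and $k$, but not on $\delta$, $\tilde\pi$, $z$ or $t$. Bounds involving $\omega_k$ hold for all large $k$, so they absorb powers of $1+|y|$. For $\tilde\pi=\pi$ we may let $\delta\to0$, which removes all restrictions on time.

By Hoeffding's inequality, $\tP_z(S_t<c(S+t))\lesssim e^{-c(S+t)}$. On this event the integrands below exceed their stated bounds by at most a power of $S+t$, while $\omega_k(z)\ge(1+S)^{-k}$. By H\"older's inequality the event contributes only to the constants. We therefore treat $S_t$ as being of order $S+t$ inside expectations.

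\subsection{The process near the tipping point}

\begin{lemma}\label{lem:linger}
Let $\tilde\pi\in\cM(K,\delta)$ and $S+t\le3\delta^{-2}$. Then
\begin{equation}\label{eq:linger}
\tE_z\,\omega_k(Z_t)\lesssim\Big(\frac{1+S}{1+S+t}\Big)^{\lambda}\omega_k(z).
\end{equation}
If also $S\ge1$, then
\begin{equation}\label{eq:gauss}
\big|\tE_zS_t^\lambda\phi(y_t)-S^\lambda\phi(y)\big|\lesssim S^\lambda\big\{S^{-1/2}+(\delta^2(S+t))^{(1-\eta)/2}\big\}.
\end{equation}
\end{lemma}

Since $S_s\le s$ for the chain started at the origin, \eqref{eq:linger} gives
\begin{equation}\label{eq:cond}
\tE\,\omega_k(Z_t)\lesssim t^{-\lambda},\qquad \tE[\omega_k(Z_t)\mid\cG_s]\lesssim(s/t)^\lambda\omega_k(Z_s),\qquad1\le s\le t\le n .
\end{equation}

\begin{proof}
Let $1\le S\le3\delta^{-2}$ and $\varepsilon(S)=S^{-1/2}+(\delta^2S)^{(1-\eta)/2}$. In one step from $z$,
\[
y_1-y=\frac{W_1(U_1-r_*)}{\sqrt S}-\frac{yW_1}{2S}+O(S^{-3/2})=O(S^{-1/2}).
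\]
By \eqref{eq:kappa}, $\sqrt S\,|\tilde h-h|(R)\lesssim\varepsilon(S)(1+|y|)^\eta$. Also $h(R)-r_*=ax+O(x^2)$ and $\tilde\mu_i=\mu_i+O(\delta)$. Hence
\begin{align*}
\tE_z(y_1-y)&=\tilde\mu_1S^{-1}\big\{\lambda y+O\big(|xy|+\varepsilon(S)(1+|y|)^\eta\big)\big\},\\
\tE_z(y_1-y)^2&=\tilde\mu_1S^{-1}\big\{\sigma^2+O(|x|+S^{-1/2})\big\}.
\end{align*}
Recall that $x=y/\sqrt S$. For a fixed real $p$ and a Schwartz function $F$, Taylor's formula gives
\begin{equation}\label{eq:step}
\tE_zS_1^pF(y_1)-S^pF(y)=\tilde\mu_1S^{p-1}\big\{(\mathcal L+p)F(y)+O(\varepsilon(S)\omega_k(z))\big\}.
\end{equation}
This also holds for $F=\Phi$ and $p=0$. The $j$-th derivative of $(1+y^2)^{-k}$ is $O((1+|y|)^{-j}\omega_k)$, so the same expansion gives
\[
\tE_zS_1^p\omega_k(Z_1)-S^p\omega_k(z)=\tilde\mu_1S^{p-1}\omega_k(z)\big\{p-2k\lambda+O\big(|x|+S^{-1/2}+(1+|y|)^{\eta-1}\big)\big\}.
\]
Take $k\ge\lambda+3$ and $0\le p\le\lambda+1$. As $2\lambda>1$, the last bracket is at most $-2$ when $|x|$ is small and $S$ and $|y|$ are large. If $|y|$ is bounded, then $\omega_k\lesssim\phi(y)$. If $|x|$ is bounded below, then $\omega_k\lesssim S^{-k}$. Let $\Omega=\omega_k+C_1S^{-k}$, which is comparable to $\omega_k$. For $C_1$ and $S_0$ large enough and $S\ge S_0$, it follows that
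\begin{equation}\label{eq:drift}
\tE_zS_1^p\Omega(Z_1)-S^p\Omega(z)\le\tilde\mu_1S^{p-1}\{-\Omega(z)+C\phi(y)\}.
\end{equation}

Set $\Xi(z)=S^\lambda\{\phi(y)+C_2\varepsilon(S)\Omega(z)\}$. Apply \eqref{eq:step} with $F=\phi$ and $p=\lambda$, and apply \eqref{eq:drift} with $p=\lambda-1/2$ and $p=\lambda+(1-\eta)/2$. For large $C_2$ we get
\[
\tE_z\Xi(Z_1)\le\{1+C\varepsilon(S)/S\}\,\Xi(z).
\]
Also $\Xi(Z_1)\ge c\,\Xi(z)$, since $|y_1^2-y^2|\lesssim1$. So, for large $C_3$ and after enlarging $S_0$, the process $\Xi(Z_t)\exp(-C_3\int_1^{S_t}\varepsilon(s)s^{-1}ds)$ is a supermartingale. The integral is bounded in our range. Thus $\tE_zS_t^\lambda\phi(y_t)\lesssim S^\lambda\omega_k(z)$. Summing \eqref{eq:drift} with $p=\lambda+1$ now yields
\[
\tE_zS_t^{\lambda+1}\omega_k(Z_t)\lesssim(S+t)S^\lambda\omega_k(z).
\]
This proves \eqref{eq:linger} for $S\ge S_0$. For $S<S_0$, apply the strong Markov property at the first time that $S_t\ge S_0$, which has exponential tails.

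Finally, sum \eqref{eq:step} with $F=\phi$ and $p=\lambda$. By \eqref{eq:linger}, the left side of \eqref{eq:gauss} is at most $CS^\lambda\sum_{i<t}\varepsilon(S+i)/(S+i)$, which has the stated order.
\end{proof}

\begin{lemma}\label{lem:local}
The measures $(\mu_1t)^\lambda\Prob(y_t\in\cdot)$ converge vaguely to $c_*$ times Lebesgue measure, for some $c_*\in(0,\infty)$.
\end{lemma}

\begin{proof}
By \eqref{eq:eigen}, \eqref{eq:cond} and \eqref{eq:step}, the increments of $\E S_t^{\lambda(j+1)}\phi^{(j)}(y_t)$ are $O(t^{\lambda j-3/2})$. This sequence therefore converges for $j=0$ and is $o(t^{\lambda j})$ for $j\ge1$. Fixed deviations of $S_t/t$ from $\mu_1$ have exponentially small probability. So $(\mu_1t)^\lambda\E\phi^{(j)}(y_t)$ converges for every $j$, and the limit is zero for $j\ge1$. The functions $\phi^{(j)}/\phi$ are Hermite polynomials. Hence all moments of $(\mu_1t)^\lambda\phi(y)\Prob(y_t\in dy)$ converge to those of $c_*\phi(y)\,dy$ for some $c_*\ge0$, and the method of moments gives the convergence.

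By \eqref{eq:gauss}, $\liminf_t\E_zS_t^\lambda\phi(y_t)>0$ if $|y|\le1$ and $S$ is large. Such states are reached with positive probability, because choosing $c_1$ exactly when $D_t\le0$ keeps $|D_t|\le1$. Thus $c_*>0$.
\end{proof}

\begin{lemma}\label{lem:decide}
There is $K'$ such that $\tP_z(Y\ne\one\{x>0\})\lesssim e^{-cy^2}$ whenever $\tilde\pi\in\cM(K,\delta)$ and $|x|\ge K'\delta$. Consequently,
\begin{equation}\label{eq:decide}
|\tV(z)-\one\{x>0\}|\lesssim\omega_k(z),\qquad S\le3\delta^{-2},
\end{equation}
and $\Prob(Y=1/2)=0$.
\end{lemma}

\begin{proof}
By symmetry let $x>0$. Fix $b'>b_+$ such that $h(r)-r\ge c(r-r_*)$ on $[r_*,b']$. Put $d=\min(x,b'-b_+)/8$, so that $d\ge cx$. For large $K'$, the function $\tilde h(r)-r$ is bounded below by a positive number on $[r_*+4d,b']$. We may assume that $y$ is large, so that $1/S\le d$.

We have $R_t-R_{t-1}=(W_t/S_t)(U_t-R_{t-1})$, where $\sum W_t/S_t=\infty$ and $\sum(W_t/S_t)^2\le1/S$. Condition on the intensities. By the maximal Azuma--Hoeffding inequality, the martingale part of $R_t$ stays in $[-d,d]$ outside an event of probability $2\exp(-d^2S/2)$. Suppose that it does. Then $R_t$ loses at most $2d$ over any run of steps taken from $[r_*+4d,b']$, and at most $d$ in any single step. So once $R_t$ is at or above a level $l\in[r_*+8d,b']$, it stays at or above $l-3d$. Taking $l=r_*+8d$ and using the positive drift, we see that $R_t$ reaches $b'$. Taking $l=b'$ then gives $Y=1$.

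If $|x|<K'\delta$ and $S\le3\delta^{-2}$, then $y$ is bounded, and \eqref{eq:decide} follows. Finally, $\Prob(Y=1/2)\lesssim\E\,\omega_k(Z_t)\to0$.
\end{proof}

\subsection{Sensitivity of the lock-in probability}

The next two lemmas split off a smooth part of $\nu$ and integrate by parts, a device used for limit theorems in total variation in \cite{BC}. Let $\beta$ be the density proportional to $(w-\frac14)^8(\frac34-w)^8$ on $[\frac14,\frac34]$. For a small $p_0>0$, write $\nu=p_0\beta+(1-p_0)\nu_0$, where $\nu_0$ is a positive Lipschitz density on $[0,1]$. Each step is independently \emph{marked} with probability $p_0$. Its intensity is drawn from $\beta$ if it is marked, and from $\nu_0$ otherwise. In these two proofs, $\cG_t$ includes the marks.

\begin{lemma}\label{lem:smooth}
The function $V$ is $C^1$ away from the origin, and
\begin{equation}\label{eq:smooth}
0\le\Delta\lesssim\frac{\omega_k}{\sqrt{1+S}},\qquad S|\nabla\Delta|\lesssim\omega_k,\qquad|\Gamma|+w|\partial_w\Gamma|\lesssim\frac{\omega_k}{1+S}.
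\end{equation}
Moreover, $V(z)=\Phi(y)+O(S^{-1/2})$, and for all large $t$,
\begin{equation}\label{eq:mass}
m_t\big\{r:|r-r_*|\le Ct^{-1/2}\big\}\ge ct^{-a}.
\end{equation}
\end{lemma}

\begin{proof}
Run two chains with the same $S$, using the same intensities and generating the choices from the same uniform variables. Since $h$ is monotone, their shares stay ordered. So $\Delta\ge0$.

Fix $z\ne0$ and let $j=\lceil S\rceil$. Select the first $j$ marked choices of each option, and let $\zeta$ be the time of the last selected step. Then $\|\zeta\|_2\lesssim j$. Start the chain at a nearby state $z+\epsilon$, where $\epsilon=(\epsilon_1,\epsilon_0)$, and substitute $W_i=W_i'-\epsilon_{U_i}/j$ at the selected steps. In the new variables $Z_\zeta$ does not depend on $\epsilon$. Hence $V(z+\epsilon)=\int V(Z_\zeta)\,p_\epsilon$, where $p_\epsilon$ is the density of the stopped path in these variables. This density is $C^2$ in $\epsilon$.

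The first and second derivatives of each $R_i$ in $\epsilon$ are $O(1/S)$ and $O(1/S^2)$. A first derivative of $\log p_\epsilon$ is thus the sum of two terms. One is an average of $j$ independent centered variables $-(\beta'/\beta)(W_i)$. The other is a martingale with increments $O(1/S)$, stopped at $\zeta$. By Burkholder's inequality the sum has $L^4$ norm $O(\sqrt j/S)$. A second derivative of $\log p_\epsilon$ has $L^2$ norm $O(1/j+j/S^2)=O(j/S^2)$. These bounds are locally uniform in $\epsilon$. By Fubini's theorem, $V$ is $C^1$ with a locally Lipschitz gradient, and its derivatives can be computed under the integral. We may subtract the constant $\one\{x>0\}$ from the integrand, and by optional stopping
\[
\E_z\big(V(Z_\zeta)-\one\{x>0\}\big)^2\le|V(z)-\one\{x>0\}| .
\]
The Cauchy--Schwarz inequality and \eqref{eq:decide} now give, almost everywhere,
\begin{equation}\label{eq:DV}
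|\nabla^iV|\lesssim(S^{-1/2}+S^{-1})^i\,\omega_k,\qquad i=1,2 .
\end{equation}
This proves the bounds on $\Delta$, and those on $\Gamma$ for $S\le1$. For $S\ge1$ we have $|\partial_w^2\Gamma|\lesssim\omega_k/S$, $\Gamma(z,0)=0$ and $\int\Gamma(z,\cdot)\nu=0$. Together these force $|\partial_w\Gamma(z,0)|\lesssim\omega_k/S$, which completes \eqref{eq:smooth}.

Summing \eqref{eq:step} with $F=\Phi$ gives $\E_z\Phi(y_t)=\Phi(y)+O(S^{-1/2})$ for $S\ge1$. Also $\E_zV(Z_t)=V(z)$, and $\E_z|\Phi(y_t)-V(Z_t)|\to0$ by \eqref{eq:linger} and \eqref{eq:decide}. So $V=\Phi(y)+O(S^{-1/2})$. On a line of constant $S$, the second derivative of $V$ in $y$ is bounded by \eqref{eq:DV}. Its first derivative in $y$ therefore converges locally uniformly to $\Phi'$ as $S\to\infty$. It follows that $\Delta\ge cS^{-1/2}$ for $|y|\le1$ and large $S$. Lemma~\ref{lem:local} then gives \eqref{eq:mass}.
\end{proof}

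\begin{lemma}\label{lem:bv}
The measure $\cF$ has atoms at $0$ and $1$, and on $(0,1)$ it has a density $f$ of bounded variation that is bounded away from zero. The function $\psi_t=dm_t/d\cF$ exists, and $\psi_t^\circ=\psi_t\one_{(0,1)}$ has bounded variation. Furthermore,
\begin{equation}\label{eq:bv}
0\le\psi_t(r)\lesssim\frac{t^{-\lambda}}{1+t(r-r_*)^2},\qquad\int\big(1+t(r-r_*)^2\big)\,|d\psi_t^\circ(r)|\lesssim t^{-\lambda}.
\end{equation}
These statements hold uniformly if $\cF$ is replaced by the design measure of any $\tilde h\in\cH_N$, with $m_t$ unchanged.
\end{lemma}

\begin{proof}
Let $t\ge2$ and let $G\in C^1(\mathbb R)$ satisfy $|G(r)|\le1+t(r-r_*)^2$. We claim that
\begin{equation}\label{eq:ibp}
\big|\E[G'(R_t)\Delta(Z_t);\,0<R_t<1]\big|\lesssim t^{-\lambda}.
\end{equation}
With $F(z)=SG(R)\Delta(z)$, we have
\[
G'(R)\Delta=(\partial_A-\partial_B)F-SG(R)(\partial_A-\partial_B)\Delta .
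\]
The last term contributes $O(t^{-\lambda})$ by \eqref{eq:cond} and \eqref{eq:smooth}. We treat $\partial_AF$, since $\partial_BF$ is symmetric. Note that $|F|\lesssim t^2$ for $S\le t$, and $|F|\lesssim\sqrt t\,\omega_k$ for $S$ of order $t$.

Sum over the possible choices and marks, which determine the event $\{0<R_t<1\}$. Let $I$ be the set of marked choices of $c_1$ at times in $(t/2,t]$. Suppose first that $|I|\ge c't$, where $c'$ is a small constant. Write $\partial_AF(Z_t)=|I|^{-1}\sum_{i\in I}\partial_{W_i}F(Z_t)$ and integrate by parts. This replaces $\partial_AF(Z_t)$ by $-F(Z_t)M/|I|$, where
\[
M=\sum_{i\in I}\frac{\beta'}{\beta}(W_i)+\sum_{t/2<s<t}\big|I\cap[1,s]\big|\,\frac{B_s}{S_s^2}\,h'(R_s)\,\frac{U_{s+1}-h(R_s)}{h(R_s)(1-h(R_s))}.
\]
Since $S_s\ge|I\cap[1,s]|/4$, this is a sum of martingale differences with bounded conditional variances. Condition on $\cG_{\lfloor t/2\rfloor}$ and use the Cauchy--Schwarz inequality and \eqref{eq:cond}. This gives $\E[\omega_k(Z_t)|M|]\lesssim t^{1/2-\lambda}$, so the contribution of this case is $O(t^{-\lambda})$.

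If $|I|<c't$, integrate by parts in the intensity $W_i$ of the first choice of $c_1$. The derivative of the log-density is at most $C(1+t/S_2)$ in absolute value, plus $|\beta'/\beta|(W_i)$ if that step is marked. Here $\E S_2^{-3/2}<\infty$. The boundary terms are bounded multiples of expectations for the chain with $W_i$ set equal to $0$ or $1$. In each of these chains, every step is a marked choice of $c_1$ with conditional probability bounded below. So $\{|I|<c't\}$ has probability $O(e^{-ct})$. H\"older's inequality completes the proof of \eqref{eq:ibp}.

By duality, \eqref{eq:ibp} says that the density of $m_t$ on $(0,1)$, extended by zero, satisfies the second bound in \eqref{eq:bv}. Integrating its derivative inward from the endpoint on the same side of $r_*$ gives the first bound. The atoms of $m_t$ at $0$ and $1$ are $O(e^{-ct})$.

Now integrate by parts in a single intensity, as in the second case, with $\Delta$ replaced by $1$. This shows that for each fixed $t$ the density of $R_t$ on $(0,1)$ has bounded variation. The argument uses only bounds on $h$, $1-h$ and $h'$, so it is uniform over $\cH_N$. As $T$ is bounded, $f$ has bounded variation. The ratio $W_1/(W_1+W_2)$ has density at least $\int_0^1s\,\nu(sr)\nu(s(1-r))\,ds\ge(\min\nu)^2/2$. So the term $t=2$ bounds $f$ below. Also $\cF\{1\}\ge q$ and $\cF\{0\}\ge1-q$. Dividing by $f$ preserves both bounds in \eqref{eq:bv}.
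\end{proof}

We can now expand $\theta$ around $\pi$ without any smoothness of the perturbation. Define
\[
L_\ell(\tilde\pi)=\Delta(0)(\tilde q-q)+\sum_{1\le t<\ell}\int(\tilde h-h)\,dm_t+\int\gamma_\ell\,(\tilde\nu-\nu),\qquad \cE_\ell=\sum_{t=1}^\ell\kappa_t^2\,t^{-\lambda}.
\]
Direct summation gives
\begin{equation}\label{eq:rem}
\cE_n\lesssim\delta^{2a-1}+\delta^{9/5}\log(1/\delta),\qquad\text{and}\qquad \cE_\ell\lesssim\delta^{2a-1}(\delta^2\ell)^{7/5-a}\ \text{ if }a\le5/4 .
\end{equation}

\begin{proposition}\label{prop:exp}
Uniformly in $\tilde\pi\in\cM(K,\delta)$ and $1\le\ell\le n$,
\[
\theta(\tilde\pi)-\theta(\pi)=L_\ell(\tilde\pi)+\E(\tV-V)(Z_\ell)+O(\cE_\ell).
\]
For $\ell=n$, the middle term is also $O(\cE_n)$.
\end{proposition}

\begin{proof}
We first show that, for measurable $F$ with $|F|\le\omega_k$,
\begin{equation}\label{eq:tv}
|\tE F(Z_t)-\E F(Z_t)|\lesssim\kappa_t\,t^{1/2-\lambda},\qquad1\le t\le n .
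\end{equation}
Differentiate along the segment from $\pi$ to $\tilde\pi$. At a point of the segment, with expectation $\E'$, the derivative is $\E'[F(Z_t)M_t]$, where $M$ is the score martingale. Its first increment has variance $O(\delta^2)$, and $\E'[(M_{i+1}-M_i)^2\mid\cG_i]\lesssim\kappa(R_i)^2$.

Let $s<t$ be a power of two and $s'=\min(2s,t)$. The increments of $D_i$ are bounded and have conditional mean $O(|x_i|+\delta)$. On $\{S_s\ge cs\}$ this gives $\E'[D_{i+1}^2\mid\cG_i]\le(1+C/s)D_i^2+C$ for $s\le i<s'$. Hence $\E'[sx_i^2\mid\cG_s]\lesssim1+y_s^2$. By \eqref{eq:kappa},
\[
\E'[(M_{s'}-M_s)^2\mid\cG_s]\lesssim s\kappa_s^2(1+y_s^2).
\]
Apply \eqref{eq:cond} from $s'$ to $t$, and then the conditional Cauchy--Schwarz inequality and \eqref{eq:cond} from $s$ to $s'$. We obtain
\[
\E'\big[\omega_k(Z_t)|M_{s'}-M_s|\big]\lesssim(s/t)^\lambda\kappa_s\sqrt s\ \E'\omega_{k-1}(Z_s)\lesssim t^{-\lambda}\kappa_s\sqrt s .
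\]
The increment $M_1$ contributes $O(\delta t^{-\lambda})$. Since $\kappa_s\sqrt s=(\delta\sqrt s)^{1-\eta}$, the sum over $s$ is geometric, and \eqref{eq:tv} follows.

Next we use a telescoping identity familiar from policy evaluation \cite{KL}. Let $\widetilde H(z)=\tE_zV(Z_1)-V(z)$. Since $\tV(Z_t)$ is a martingale under $\tilde\pi$,
\begin{equation}\label{eq:tele}
\tV(z)-V(z)=\sum_{t<\ell}\tE_z\widetilde H(Z_t)+\tE_z(\tV-V)(Z_\ell).
\end{equation}
The linear part of $\widetilde H$ is $H(z)=(\tilde h-h)(R)\Delta(z)+\int\Gamma(z,\cdot)(\tilde\nu-\nu)$, and
\[
(\widetilde H-H)(z)=(\tilde h-h)(R)\int\{V(A+w,B)-V(A,B+w)\}(\tilde\nu-\nu)(w)\,dw .
\]
For $S\le3\delta^{-2}$, the bounds \eqref{eq:kappa}, \eqref{eq:smooth} and \eqref{eq:DV} give
\begin{equation}\label{eq:H}
|H|+\delta^{-1}|\widetilde H-H|\lesssim\kappa_{1+S}(1+S)^{-1/2}\omega_k .
\end{equation}
By \eqref{eq:cond} and \eqref{eq:tv}, $\tE\widetilde H(Z_t)=\E H(Z_t)+O(\kappa_t^2t^{-\lambda})$ for $t\ge1$. For $t=0$ the error is $O(\delta^2)$. So at $z=0$ the sum in \eqref{eq:tele} equals $L_\ell(\tilde\pi)+O(\cE_\ell)$.

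For the last term, apply \eqref{eq:tele} with $n$ steps from a state with $S\le\ell$. Use \eqref{eq:linger}, \eqref{eq:decide}, \eqref{eq:H} and $\lambda>1/2$. This gives
\[
|\tV-V|(z)\lesssim\Big\{\kappa_{1+S}\sqrt{1+S}+\Big(\frac{1+S}{n}\Big)^\lambda\Big\}\omega_k(z)\lesssim\kappa_\ell\sqrt\ell\ \omega_k(z).
\]
By \eqref{eq:tv}, replacing $\tE(\tV-V)(Z_\ell)$ by $\E(\tV-V)(Z_\ell)$ costs $O(\kappa_\ell^2\ell^{1-\lambda})=O(\cE_\ell)$. For $\ell=n$ the term itself is $O(n^{-\lambda})=O(\cE_n)$.
\end{proof}

\subsection{Rates and Gaussian limits}

From now on $\delta=N^{-1/3}$ unless stated otherwise. Suppose that the data are generated by $\tilde h\in\cH_N$. Let $\cF$ be its design measure, and define $\psi_t$ and $\Psi_\ell$ with respect to it, as in Lemma~\ref{lem:bv}. Put
\[
\FN(I)=\frac1N\sum_{j=1}^N\sum_{t=1}^{T_j}\one\{R_t^{(j)}\in I\},\qquad
\MN(I)=\frac1N\sum_{j=1}^N\sum_{t=1}^{T_j}\big(U_{t+1}^{(j)}-\tilde h(R_t^{(j)})\big)\one\{R_t^{(j)}\in I\}.
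\]

\begin{lemma}\label{lem:iso}
For each $\epsilon>0$ there is $K$ such that, for all large $N$ and all $\tilde h\in\cH_N$, with probability at least $1-\epsilon$ we have $\hat\pi_N\in\cM(K,\delta)$ and
\begin{equation}\label{eq:lin}
\Big|\sum_{1\le t<\ell}\int(\hat h_N-\tilde h)\,dm_t-\int\Psi_\ell\,d\MN\Big|\le K\cE_\ell,\qquad1\le\ell\le n .
\end{equation}
Moreover, if $\ell=\ell_N\to\infty$, then
\begin{equation}\label{eq:hist}
\int\gamma_\ell\,(\hat\nu_N-\nu)=\frac1{N(1+\E T)}\sum_{j=1}^N\sum_{t=1}^{T_j+1}\gamma_\infty(W_t^{(j)})+o_p(N^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
Cut $(0,1)$ into cells at the points $r_*+i\delta$, $i\in\mathbb Z$. For fixed $t$, the summands of $\MN$ and $\FN-\cF$ are independent and centered over users. Symmetrize them, order them by $R_t^{(j)}$, and apply the L\'evy and Khintchine inequalities. The number of points in a cell is binomial with mean $O(N\delta)$, so for each cell
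\[
\E\sup_I\big(|\MN(I)|+|(\FN-\cF)(I)|\big)^{20}\lesssim(\delta/N)^{10}=\delta^{40},
\]
where $I$ ranges over its subintervals. Since $\sum_i(1+|i|)^{-20\eta}<\infty$, Markov's inequality gives an event of probability at least $1-\epsilon/2$ on which
\begin{equation}\label{eq:cell}
|\MN(I)|+|(\FN-\cF)(I)|\lesssim\delta\kappa(r)
\end{equation}
for every subinterval $I$ of every cell and all $r\in I$. We may also require that the left side is $O(N^{-1/2})$ for $I=\{0\}$ and $I=\{1\}$. We work on this event, with constants depending on $\epsilon$.

The cumulative sums of the residuals $U-\hat h_N(R)$, ordered by $R$, are nonnegative, and they vanish at the end of each level set of $\hat h_N$ \cite{RWD}. Consider a level set with endpoints $r_1\le r_2$. The fitted value on it is at most the mean response on the interval of length $\delta$ starting at $r_1$. It is at least the mean response on the interval of length $\delta$ ending where the level set ends. After intersection with $[0,1]$, each of these intervals either has length $\delta$ or contains an atom. So \eqref{eq:cell} gives, for $r$ in the level set,
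\[
\tilde h(r_2)-C\kappa(r_2)\le\hat h_N(r)\le\tilde h(r_1)+C\kappa(r_1).
\]
Now $\tilde h'\ge c$ and $\kappa(r_i)\le\kappa(r)+\delta^{1-\eta}(r_2-r_1)^\eta$. It follows that
\begin{equation}\label{eq:block}
r_2-r_1\lesssim\kappa(r),\qquad|\hat h_N(r)-\tilde h(r)|\lesssim\kappa(r),
\end{equation}
and that $\kappa$ varies by a bounded factor over each level set.

Let $Q(I)=\int_I(\hat h_N-\tilde h)\,d\cF-\MN(I)$. We claim that $|Q(I)|\lesssim\sup_I\kappa^2$ for every interval $I$. Indeed,
\[
-Q(I)=\Big\{\MN(I)-\int_I(\hat h_N-\tilde h)\,d\FN\Big\}+\int_I(\hat h_N-\tilde h)\,d(\FN-\cF).
\]
The bracket is a normalized sum of residuals, so only parts of at most two level sets contribute. Passing to the complement within a level set if necessary, we may assume that these parts contain no atom. Each contributes $O(\kappa^2)$ by \eqref{eq:cell} and \eqref{eq:block}. On one cell, the supremum and the variation of $\hat h_N-\tilde h$ are $O(\kappa)$, because $\hat h_N$ is monotone. Integration by parts bounds the last integral by $O(\delta\kappa^2)$ per cell. There are $O(1/\delta)$ cells, and the atoms contribute $O(\kappa N^{-1/2})$. This proves the claim.

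Integrate by parts on each side of $r_*$, and use \eqref{eq:kappa} and \eqref{eq:bv}:
\[
\Big|\int\psi_t\,dQ\Big|\lesssim\int\kappa^2\,|d\psi_t^\circ|+\kappa(0)^2\psi_t(0)+\kappa(1)^2\psi_t(1)\lesssim\kappa_t^2t^{-\lambda}.
\]
Summing over $t$ proves \eqref{eq:lin}.

Given the $T_j$, the observed intensities are i.i.d. The usual bounds for the histogram of a Lipschitz density give $\|\hat\nu_N-\nu\|_2=O_p(\delta)$ and $\|\hat\nu_N-\nu\|_\infty=o_p(1)$. Together with \eqref{eq:block} and $\hat q_N-q=O_p(N^{-1/2})$, this shows that $\hat\pi_N\in\cM(K,\delta)$ with the required probability.

By \eqref{eq:cond} and \eqref{eq:smooth}, $\gamma_\ell\to\gamma_\infty$ uniformly, $|\gamma_\ell|+w|\gamma_\ell'|\lesssim1$, and $\int\gamma_\ell\nu=0$. Let a bar denote averaging over histogram bins. Then $\int\gamma_\ell\hat\nu_N$ is the sample mean of $\bar\gamma_\ell(W)$, whose expectation is
\[
\int(\bar\gamma_\ell-\gamma_\ell)(\nu-\bar\nu)=O(\delta^2\log N).
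\]
Since $\bar\gamma_\ell\to\gamma_\infty$ in $L^2$, \eqref{eq:hist} follows.
\end{proof}

The terms of $\int\Psi_\ell\,d\MN$ that belong to one user are martingale differences. So
\begin{equation}\label{eq:var}
\E\Big(\int\Psi_\ell\,d\MN\Big)^2=\frac1N\int\Psi_\ell^2\,\tilde h(1-\tilde h)\,d\cF .
\end{equation}
By \eqref{eq:bv}, $\|\psi_t\|_{L^2(\cF)}\lesssim t^{1/4-a}$. Thus $\Psi_\ell\to\Psi_\infty$ in $L^2(\cF)$ when $a>5/4$. In the other cases, \eqref{eq:bv} gives
\begin{equation}\label{eq:norm}
\|\Psi_\ell\|_{L^2(\cF)}\lesssim\ell^{5/4-a}\quad(a<5/4),\qquad\Psi_n(r)\lesssim(|r-r_*|+\delta)^{-1/2}\quad(a=5/4).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Apply Proposition~\ref{prop:exp} with $\ell=n$ to $\hat\pi_N$ and to $(q,\tilde h,\nu)$, and subtract. By Lemma~\ref{lem:iso}, uniformly over $\cH_N$,
\begin{equation}\label{eq:main}
\hat\theta_N-\theta(\tilde h)=\Delta(0)(\hat q_N-q)+\int\Psi_n\,d\MN+\int\gamma_n\,(\hat\nu_N-\nu)+O_p(\cE_n).
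\end{equation}
The first and third terms are $O_p(N^{-1/2})$. The other two are $O_p(\rho_N)$ by \eqref{eq:rem}, \eqref{eq:var} and \eqref{eq:norm}. This proves the upper bound.

For the lower bound, compare $h$ with $h+u\in\cH_N$. The Kullback--Leibler divergence between the two samples is at most $CN\int u^2d\cF$, where $\cF$ is the design measure of $h$. By the two-point method \cite[Theorem 2.2]{Tsy}, it suffices to keep this bounded while $\theta(h+u)-\theta(h)\ge c\rho_N$. Proposition~\ref{prop:exp} with $K=1$ gives
\[
\theta(h+u)-\theta(h)=\sum_{1\le t<n}\int u\,dm_t+O(\cE_n).
\]
We choose $u\ge0$ and bound the sum below by \eqref{eq:mass}.

If $a>5/4$, take $u=N^{-1/2}$. The sum is at least $cN^{-1/2}$, and $\cE_n=o(N^{-1/2})$.

If $a=5/4$, let $u_\delta(r)=((r-r_*)^2+\delta^2)^{-1/4}$. For every $a\le5/4$ we have
\begin{equation}\label{eq:log}
\int u_\delta^2\,d\cF\lesssim\log(1/\delta),\qquad\sum_{1\le t<n}\int u_\delta\,dm_t\ge c\log(1/\delta).
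\end{equation}
Take $u=(N\log N)^{-1/2}u_\delta$. Then $\|u\|_\infty=o(\delta)$ and $\|u'\|_\infty=o(1)$. The sum is at least $c\rho_N$, and $\cE_n=o(\rho_N)$.

If $a<5/4$, take $u(r)=\delta/\{1+(r-r_*)^2/(M\delta)^2\}$ with $M$ large and fixed. Then $h+u\in\cH_N$, and the divergence is $O(M)$. The sum is at least
\[
c\,\delta\sum_{n/M^2\le t<n}t^{-a}\ge c'M^{2a-2}\delta^{2a-1}.
\]
The remainder is $O(\delta^{2a-1})$ with a constant that does not depend on $M$. So a large $M$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Take $\tilde h=h$ in \eqref{eq:main}. If $a>5/4$, then \eqref{eq:rem} and \eqref{eq:hist} show that $\hat\theta_N$ is asymptotically linear, with influence function
\[
\Delta(0)(U_1-q)+\sum_{t=1}^T\Psi_\infty(R_t)\big(U_{t+1}-h(R_t)\big)+\frac1{1+\E T}\sum_{t=1}^{T+1}\gamma_\infty(W_t).
\]
The three parts are orthogonal, so its variance is $\tau^2$. This is positive by \eqref{eq:mass}.

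Consider a submodel $(q+\epsilon\dot q,\,h+\epsilon\dot h,\,(1+\epsilon\dot\nu)\nu)$, where $\dot h\in C^2$, $\dot\nu$ is Lipschitz and $\int\dot\nu\nu=0$. Its score is
\[
\frac{\dot q\,(U_1-q)}{q(1-q)}+\sum_{t=1}^T\frac{\dot h(R_t)(U_{t+1}-h(R_t))}{h(R_t)(1-h(R_t))}+\sum_{t=1}^{T+1}\dot\nu(W_t).
\]
Apply Proposition~\ref{prop:exp} with $\delta=|\epsilon|$. For every $a>1$ we have $\cE_n=o(\delta)$ and $m_t[0,1]\lesssim t^{-a}$. So the derivative of $\theta$ along the submodel is
\[
\Delta(0)\dot q+\int\dot h\,\Psi_\infty\,d\cF+\int\gamma_\infty\dot\nu\,\nu .
\]
For $a>5/4$, this is the inner product of the score with the influence function. The latter lies in the closure of the scores, since $C^2$ is dense in $L^2(\cF)$. It is therefore the efficient influence function. An asymptotically linear estimator with this influence function is regular and efficient \cite[Lemma 25.23]{vdV}, which proves (a).

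For $a\le5/4$, \eqref{eq:log} shows that the Cram\'er--Rao bounds of the submodels with $\dot h=u_\delta$ and $\dot q=\dot\nu=0$ tend to infinity as $\delta\to0$. By the convolution theorem, the limit law of a regular estimator would have Gaussian factors of arbitrarily large variance. This is impossible, which proves (c).

For $a=5/4$, \eqref{eq:norm} gives $\tau_N^2\lesssim\log N$. The reverse bound follows from \eqref{eq:log} and the Cauchy--Schwarz inequality. Since $\|\Psi_n\|_\infty\lesssim N^{1/6}$, Lindeberg's theorem applies to $\sqrt N\int\Psi_n\,d\MN/\tau_N$. The other terms in \eqref{eq:main} are $O_p(N^{-1/2})$, and (b) follows.
\end{proof}

\subsection{The limit below the threshold}

Call a deterministic function $g$ \emph{admissible} if it is a nondecreasing step function with finitely many jumps on compact sets, if $|g(\xi)-a\xi|\le K(1+|\xi|)^\eta$ for some $K$, and if $g(\xi-)\ne\xi\ne g(\xi+)$ at each jump $\xi$.

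For such $g$, Girsanov's theorem shows that \eqref{eq:sde} is unique in law. On bounded time intervals its law is equivalent to that of a Brownian motion with variance $\sigma^2$, so the values of $g$ at its jumps do not matter. Solutions can be chosen monotone in $g$ and $u$ for a common $\mathbb W$. To see this, take $g$ left-continuous and start Picard's iteration from the solution with drift $-C(1+|\xi|)\le g(\xi)$. The iterates increase to a solution, and each is monotone in $g$ and $u$.

\begin{lemma}\label{lem:inv}
Let $g$ be admissible, and let $\tilde\pi=\tilde\pi_N\in\cM(K,\delta)$. Suppose that
\[
g_N(\xi):=\delta^{-1}\big(\tilde h(r_*+\delta\xi)-r_*\big)\to g(\xi)
\]
locally uniformly off the jumps of $g$. Start the chain at states $z_N$ with $\delta^2S\to s>0$ and $\delta D\to u$. Then $X_t^N=\delta D_{\lfloor(t-s)/(\tilde\mu_1\delta^2)\rfloor}$ converges weakly to the solution of \eqref{eq:sde} on bounded time intervals, and $\tV(z_N)\to v_g(s,u)$.
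\end{lemma}

\begin{proof}
On the new time scale, $\delta^2S$ converges in probability to $t$, locally uniformly. A step of $\delta D$ is $O(\delta)$ and has conditional mean $\tilde\mu_1\delta^2g_N(\delta D/(\delta^2S))$. On bounded sets its conditional variance is $\tilde\mu_1\delta^2(\sigma^2+o(1))$. Since $|g_N(\xi)|\lesssim1+|\xi|$, Gronwall's inequality and the martingale functional central limit theorem give tightness. Every limit is an absolutely continuous process plus $\sigma$ times a Brownian motion of their joint filtration. By the occupation time formula, it spends no time on any ray $\{X_t=\xi t\}$. So the drift converges to $\int g(X_t/t)\,dt$, and the limit solves \eqref{eq:sde}.

The ratio $\xi_t=X_t/t$ satisfies
\[
d\xi_t=(g(\xi_t)-\xi_t)\,dt/t+\sigma\,d\mathbb W_t/t,
\]
and its martingale part converges. Every interval has a subinterval on which $g(\xi)-\xi$ has a constant sign. Such a subinterval is crossed against the drift only finitely often, so $\xi_t$ converges in $[-\infty,\infty]$. Dividing the integral form of \eqref{eq:sde} by $t$ shows that a finite limit $\xi_0$ satisfies $g(\xi_0-)\le\xi_0\le g(\xi_0+)$. If $\xi_0$ were a jump, both inequalities would be strict. Tanaka's formula would then give $\liminf|X_t-\xi_0t|/t>0$, a contradiction. Thus $\xi_0$ is one of the finitely many points near which $g\equiv\xi_0$.

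Let $M$ be large. If $|X_M^N|/M>K'+1$, then by Lemma~\ref{lem:decide} the sign of $X_M^N$ determines $Y$, up to an error probability $Ce^{-cM}+o(1)$. Next choose $\epsilon>0$ such that $g\equiv\xi_0$ on $[\xi_0-3\epsilon,\xi_0+3\epsilon]$ for each possible finite limit $\xi_0$. For large $N$, the drift $g_N(\xi)-\xi$ points toward $\xi_0$ when $\epsilon\le|\xi-\xi_0|\le2\epsilon$. Suppose that $|X_M^N/M-\xi_0|<\epsilon/2$. The Azuma--Hoeffding argument of Lemma~\ref{lem:decide} then keeps the share within $2\epsilon\delta$ of $r_*+\delta\xi_0$ forever, up to an error probability $Ce^{-c\epsilon^2M}+o(1)$. In that case $Y=1/2$.

Let $N\to\infty$ and then $M\to\infty$. For each of the three outcomes, the lower limit of its probability under the chain is at least its probability under the diffusion. Both sets of probabilities sum to one, so they converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
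The constant $c_*$ is that of Lemma~\ref{lem:local}.

\emph{Step 1: the local limit of $\hat h_N$.} For a fixed sequence of choices, write the intensities of each option as their sum times proportions, and put $(A_t,B_t)=(Sr,S(1-r))$. The density of $R_t$ at $r$ becomes an integral over $S$ and the proportions. The integrand is bounded and, almost everywhere, continuous at a given $r\in(0,1)$. Hence $f$ is continuous. Also $\partial R_t/\partial W_t=(U_t-R_t)/S_t$. So for bounded $t$, the probability given $\cG_{t-1}$ that $|R_t-r_*|\le M\delta$ is $O(\delta)$. One user thus visits this window twice with probability $O(\delta^2)$.

These two facts are what the covariance calculation in the proofs of \cite[Theorems 3.6 and 3.7]{SBMR} requires, and \eqref{eq:block} localizes the convex minorant. That argument therefore gives
\begin{equation}\label{eq:ghat}
\hat g_N(\xi):=\delta^{-1}\big(\hat h_N(r_*+\delta\xi)-r_*\big)\stackrel{d}{\to}g(\xi)\quad\text{in }L^2_{\rm loc}(\mathbb R).
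\end{equation}
The limit is almost surely admissible. It is a step function with locally finitely many jumps \cite{BW}, and it inherits the growth bound from \eqref{eq:block}. For the last condition, note that $g_b(\xi)=g(\xi+b)-ab$ has the law of $g$ for every real $b$. At a jump $\xi_0-b$ of $g_b$, the one-sided limits of $g_b(\xi)-\xi$ are $g(\xi_0\pm)-\xi_0-(a-1)b$. These vanish for only countably many $b$, and Fubini's theorem gives the condition.

\emph{Step 2: convergence.} Fix $0<s<\mu_1$ and let $\ell=\lfloor s/(\mu_1\delta^2)\rfloor$. Take a deterministic sequence $\tilde\pi$ as in Lemma~\ref{lem:inv}. By Lemmas~\ref{lem:smooth} and~\ref{lem:inv},
\[
(\tV-V)(z_N)\to v_g(s,\sqrt s\,y_0)-\Phi(y_0)\quad\text{whenever }\delta^2S\to s\text{ and }y\to y_0 .
\]
The convergence is thus locally uniform, and the limit is continuous. Large values of $|y_\ell|$ are controlled by \eqref{eq:cond} and \eqref{eq:decide}. Since $\int(\Phi(y)-\one\{y>0\})\,dy=0$, Lemma~\ref{lem:local} gives
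\[
\delta^{-2\lambda}\,\E(\tV-V)(Z_\ell)\to c_*\Lambda_s(g).
\]
Let $\Theta_{N,s}$ be the left side evaluated at $\tilde\pi=\hat\pi_N$, with the data held fixed in the expectation. For monotone functions, $L^2_{\rm loc}$ convergence implies locally uniform convergence off the jumps of the limit. So \eqref{eq:ghat}, Lemma~\ref{lem:iso} and the extended continuous mapping theorem give $\Theta_{N,s}\stackrel{d}{\to}c_*\Lambda_s(g)$, jointly for finitely many $s$.

By Proposition~\ref{prop:exp}, Lemma~\ref{lem:iso}, \eqref{eq:rem}, \eqref{eq:var} and \eqref{eq:norm},
\[
\delta^{-2\lambda}(\hat\theta_N-\theta)-\Theta_{N,s}=O_p\big(s^{5/4-a}+s^{7/5-a}\big)+o_p(1)\quad\text{as }N\to\infty,
\]
with constants that do not depend on $s$. Both exponents are positive. Hence $\Lambda_s(g)$ is Cauchy in probability as $s\downarrow0$. Its limit $\Lambda$ satisfies $\delta^{-2\lambda}(\hat\theta_N-\theta)\stackrel{d}{\to}c_*\Lambda$ by the approximation theorem for weak convergence \cite[Theorem 3.2]{Bil}.

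\emph{Step 3: symmetry.} Replacing $\mathbb B(\xi)$ by $\mathbb B(-\xi)$ preserves its law and replaces $g(\xi)$ by $-g(-\xi)$ off the jumps. This replaces $v_g(s,u)$ by $1-v_g(s,-u)$, and hence $\Lambda_s$ by $-\Lambda_s$.

\emph{Step 4: strict monotonicity.} Let $g_1$ and $g_2$ be admissible, with $g_2-g_1$ bounded below by a positive number on each compact set. We claim that
\begin{equation}\label{eq:strict}
\liminf_{s\downarrow0}\{\Lambda_s(g_2)-\Lambda_s(g_1)\}>0 .
\end{equation}
Let $X^1\le X^2$ be the coupled solutions started from $u$ at time $s$, and let $d=v_{g_2}-v_{g_1}\ge0$. Apply Lemma~\ref{lem:inv} to $\tilde h(r_*+\delta\xi)=h(r_*+\delta\xi)+\delta(g_1(\xi)-a\xi)$, and pass to the limit in Lemma~\ref{lem:linger}. For $s<s_1\le\mu_1$ and $|u|\le\sqrt s$, this gives
\[
\E\,\phi\big(X^1_{s_1}/\sqrt{s_1}\big)\ge(s/s_1)^\lambda\big\{\phi(1)-Cs_1^{(1-\eta)/2}\big\},\qquad
\E\big(1+(X^1_{s_1})^2/s_1\big)^{-k}\lesssim(s/s_1)^\lambda .
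\]
Fix $s_1$ so small that the bracket is positive. Since $\phi(y)(1+y^2)^k\to0$ as $|y|\to\infty$, there is $M$ such that $\Prob(|X^1_{s_1}|\le M)\ge cs^\lambda$. As $v_{g_2}(s_1,\cdot)$ is nondecreasing, $d(s,u)\ge\E\,d(s_1,X^1_{s_1})$. Integrating over $|u|\le\sqrt s$ and using $\lambda+1/2=a$, we get
\[
\Lambda_s(g_2)-\Lambda_s(g_1)\ge c\inf_{|u|\le M}d(s_1,u).
\]
To see that the infimum is positive, restart both solutions from $u$ at time $s_1$. With $v=v_{g_1}(2s_1,\cdot)$,
\[
d(s_1,u)\ge\E\big[v(X^2_{2s_1})-v(X^1_{2s_1})\big].
\]
By Lemmas~\ref{lem:decide} and~\ref{lem:inv}, the nondecreasing function $v$ runs from $0$ to $1$, so it has a point of increase $u_0$. On the event that $|X^1|\le M+|u_0|+1$ throughout $[s_1,2s_1]$, we have $X^2_{2s_1}-X^1_{2s_1}\ge3\epsilon$ for a fixed $\epsilon\in(0,1/3)$. By Girsanov's theorem, this event occurs together with $X^1_{2s_1}\in(u_0-2\epsilon,u_0-\epsilon)$ with probability bounded below over $|u|\le M$. Hence $d(s_1,u)\ge c\{v(u_0+\epsilon)-v(u_0-\epsilon)\}>0$. This proves \eqref{eq:strict}.

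\emph{Step 5: absence of atoms.} The function $\arctan$ has a square integrable derivative. So $\mathbb B=\mathbb B^\circ+\zeta\arctan$, where $\zeta$ is a nondegenerate Gaussian variable independent of $\mathbb B^\circ$. Fix $\mathbb B^\circ$, and let $g_1$ and $g_2$ be admissible slope processes corresponding to values $\zeta_1<\zeta_2$. For a point $\xi$, let $\xi_1\le\xi$ be the last vertex of the first minorant, and let $\xi_2>\xi$ be the first vertex of the second. Comparing the chords over $[\xi_1,\xi_2]$ gives
\[
g_2(\xi)-g_1(\xi)\ge\alpha(\zeta_2-\zeta_1)\,\frac{\arctan\xi_2-\arctan\xi_1}{\xi_2-\xi_1}.
\]
This is bounded below on compact sets, so \eqref{eq:strict} applies. Choose a sequence $s_i\downarrow0$ along which $\Lambda_{s_i}(g)\to\Lambda$ almost surely. For almost every $\mathbb B^\circ$, the limit is a strictly increasing function of $\zeta$ on a set of full measure. Thus $\Lambda$ has no atoms.
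\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
By Theorems~\ref{thm:clt} and~\ref{thm:limit}, the normalized error in each group has a symmetric limit law without atoms. So each group estimate lies strictly above $\theta$ with probability tending to $1/2$, and likewise strictly below. The groups are independent, and $\mathcal I_N$ misses $\theta$ exactly when all $J$ estimates lie on the same side. The probability of this tends to $2^{1-J}$. The bound on the length follows from Theorem~\ref{thm:rate}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Arthur} W. B. Arthur, Competing technologies, increasing returns, and lock-in by historical events, \emph{Econom. J.} 99 (1989), 116--131.

\bibitem{BC} V. Bally and L. Caramellino, Asymptotic development for the CLT in total variation distance, \emph{Bernoulli} 22 (2016), 2442--2485.

\bibitem{BW} M. Banerjee and J. A. Wellner, Likelihood ratio tests for monotone functions, \emph{Ann. Statist.} 29 (2001), 1699--1731.

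\bibitem{Bil} P. Billingsley, \emph{Convergence of Probability Measures}, 2nd ed., Wiley, 1999.

\bibitem{Den} J.-L. Deneubourg, S. Aron, S. Goss and J. M. Pasteels, The self-organizing exploratory pattern of the Argentine ant, \emph{J. Insect Behav.} 3 (1990), 159--168.

\bibitem{GJ} P. Groeneboom and G. Jongbloed, Isotonic estimation and rates of convergence in Wicksell's problem, \emph{Ann. Statist.} 23 (1995), 1518--1542.

\bibitem{GW} P. Groeneboom and J. A. Wellner, \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}, Birkh\"auser, 1992.

\bibitem{HLS} B. M. Hill, D. Lane and W. Sudderth, A strong law for some generalized urn processes, \emph{Ann. Probab.} 8 (1980), 214--226.

\bibitem{HW} J. Huang and J. A. Wellner, Asymptotic normality of the NPMLE of linear functionals for interval censored data, case 1, \emph{Statist. Neerlandica} 49 (1995), 153--163.

\bibitem{KL} S. Kakade and J. Langford, Approximately optimal approximate reinforcement learning, \emph{Proc. ICML} (2002), 267--274.

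\bibitem{KU} N. Kallus and M. Uehara, Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning, arXiv:1909.05850.

\bibitem{KW} J. Kiefer and J. Wolfowitz, Asymptotically minimax estimation of concave and convex distribution functions, \emph{Z. Wahrsch. Verw. Gebiete} 34 (1976), 73--85.

\bibitem{HulC} A. K. Kuchibhotla, S. Balakrishnan and L. Wasserman, The HulC: confidence regions from convex hulls, arXiv:2105.14577.

\bibitem{LGS} L. C. Le Goff and P. Soulier, Parameter estimation of a two-colored urn model class, \emph{Int. J. Biostat.} 13 (2017).

\bibitem{MSK} S. Mallick, S. Sarkar and A. K. Kuchibhotla, Generalized asymptotic limit theory and inference for isotonic regression, arXiv:2310.20058.

\bibitem{gerw} K. Maulik, P. Roy and T. Sadhukhan, Asymptotic properties of generalized elephant random walks, arXiv:2406.19383.

\bibitem{MW} M. Mehrabi and S. Wager, Off-policy evaluation in Markov decision processes under weak distributional overlap, arXiv:2402.08201.

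\bibitem{Pem} R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, \emph{Ann. Probab.} 18 (1990), 698--712.

\bibitem{RWD} T. Robertson, F. T. Wright and R. L. Dykstra, \emph{Order Restricted Statistical Inference}, Wiley, 1988.

\bibitem{SBMR} T. Sadhukhan, M. Banerjee, K. Maulik and P. Roy, A statistical framework for learning preferences from the past, arXiv:2605.10042.

\bibitem{TBK} A. Tran, A. Bibaut and N. Kallus, Inferring the long-term causal effects of long-term treatments from short-term experiments, arXiv:2311.08527.

\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
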